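# The number of communication rounds in collaborative causal inference with a correctly specified propensity score

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals that cannot merge patient records can estimate a treatment effect by passing summary statistics from site to site. If the sites are identically distributed, one round suffices to match the pooled inverse probability weighted estimator. We determine the number of rounds needed when site membership may depend arbitrarily on covariates, treatment and outcome, and a logistic propensity score is correct for the pooled population. With $N$ patients, $d$ covariates and a polynomial budget of $d^m$ statistics per site visit, the answer is of order $\log\Lambda/\log m$, where $\Lambda=\min(d,\log N/\log d)$. For fixed $d$, three rounds suffice under any allocation, with a budget that does not grow with $N$. When $d\to\infty$ and $d=N^{o(1)}$, no fixed number of rounds with a polynomial budget gives any polynomial rate of convergence, even with two nearly identical sites. The lower bound concerns the true causal effect. It covers all randomized procedures that access local data through sampled records and adaptively chosen averages, reported with statistically negligible noise.

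## 1 Introduction

In a multicenter study without a common database, each round of communication requires every hospital to run an analysis and release its result. The number of rounds is therefore a main cost of the study. Hu, Shi and Song (2022) proposed the collaborative operation of linked analysis (COLA), which relays propensity score and treatment effect summaries across sites by the updates of Luo and Song (2020). They gave versions with one, two and three rounds, and established asymptotic equivalence to the pooled analysis for identically distributed sites.

Their motivating examples are less regular than that theory. Their simulations assign patients to sites on the basis of the outcome, and two hospitals in their trial have no events in one arm. The pooled analysis is unaffected by how patients are divided among sites. We ask how many rounds a collaborative analysis needs to have the same property.

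Existing methods leave this question open. Surrogate likelihoods (Duan et al., 2019; Jordan et al., 2019) rely on similar sites, and the one-shot estimators of Xiong et al. (2021) rely on valid local fits. Polynomial summaries (Huggins et al., 2017; Montagnani et al., 2026; Zhang, 2026) are accurate near their expansion point. Distributed Newton–Raphson iteration (Wu et al., 2012) is valid for every allocation, but takes on the order of $\log\log N$ rounds to reach the sampling error from a fixed starting value.

Lower bounds are known for related optimization problems. They concern second-order oracles (Nemirovski and Yudin, 1983; Arjevani et al., 2019), rounds of structured distributed methods (Arjevani and Shamir, 2015), and total bits (Ghadiri et al., 2024). Dagan and Feldman (2020) show that non-interactive statistical queries are insufficient for large-margin classification and for certain convex losses.

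These bounds do not transfer to our problem, because a correct model need not be fitted by optimizing its likelihood. If the propensity odds are $\exp(Z^T\gamma_0)$, where $Z=(1,X^T)^T$, then

$$
E\big[h(X)\{A-(1-A)\exp(Z^T\gamma_0)\}\big]=0\quad\text{for every bounded }h. \tag{1}
$$

A procedure may use whichever equations are cheapest to communicate. For example, suppose one site holds the treated patients and another holds the controls. Then the treated count and covariate means suffice to estimate $\gamma_0$, as in entropy balancing (Hainmueller, 2012).

We show that (1) does remove the dependence of the number of rounds on $N$ when $d$ is small. Our main result is that no use of (1), and no other choice of averages, improves on the resulting order $\log\Lambda/\log m$. To our knowledge, this is the first unbounded lower bound on rounds for a correctly specified, well-conditioned logistic model.

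Section 2 defines the model and the class of procedures. Section 3 gives the algorithm, Section 4 states the results, and Section 5 discusses their scope. The proofs are in the appendices.

## 2 Basic setup

Let $(O_i,S_i)$, $i=1,\dots,N$, be independent and identically distributed. The record $O=(X,A,Y)$ consists of covariates $X\in[-1,1]^d$ with $d\ge3$, a binary treatment and a binary outcome. The site label $S\in\{1,\dots,K\}$ may depend on $O$ in any way. Site $j$ holds the records indexed by $I_j=\{i:S_i=j\}$, and its size $n_j$ is public.

Write $p=d+1$, $\mu_a=E\{Y(a)\}$ and $\Delta=\mu_1-\mu_0$. The symbols $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the Euclidean, $\ell_1$ and maximum norms.

**Assumption 1 (Identification).** $Y=Y(A)$, and $\{Y(0),Y(1)\}$ is independent of $A$ given $X$.

**Assumption 2 (Propensity score model).** $\mathrm{pr}(A=1\mid X)=\mathrm{expit}(Z^T\gamma_0)$, with $|\gamma_0|_1\le1$ and $E(ZZ^T)\succeq I/10$.

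Both assumptions refer to the pooled population. The two numerical constants are fixed for convenience.

### 2.1 The pooled weighting estimator

Let $\mathbb P_N$ denote the average over all patients. For $a,r\in\{0,1\}$, with $Y^0=1$, define

$$
\Psi(\gamma)=\mathbb P_N\big[Z\{A-\mathrm{expit}(Z^T\gamma)\}\big],\qquad
W_{ar}(\gamma)=\mathbb P_N\big[1(A=a)Y^r\{1+e^{(1-2a)Z^T\gamma}\}\big].
$$

The oracle estimator $\hat\gamma^{\rm ora}$ solves $\Psi(\gamma)=0$. The oracle effect estimate $\hat\Delta^{\rm ora}$ is $W_{11}/W_{10}-W_{01}/W_{00}$ evaluated at $\hat\gamma^{\rm ora}$.

### 2.2 Collaborative procedures

A *round* visits the nonempty sites in the order $1,\dots,K$. A procedure with *budget* $q$ makes at most $q$ requests during each visit. Each request may depend on all earlier answers, including those from the same visit, and on random numbers. At site $j$, a request has one of two forms.

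(a) *An average.* The procedure chooses any measurable function $\phi$ with $|\phi|\le1$ and receives
$$
n_j^{-1}\sum_{i\in I_j}\phi(O_i)+\rho\,n_j^{-1/2}\epsilon,\qquad \rho=(d\log N)^{-b}.
$$
Here $\epsilon$ is a fresh standard normal variable, and $b\ge2$ is an arbitrarily large fixed constant.

(b) *A record.* The procedure receives the record of a patient drawn uniformly from $I_j$.

The final estimate $\hat\Delta$ is any function of the answers and the random numbers.

This is a multisite version of the statistical query model of Kearns (1998). Some limit on precision is needed, since one exact real number can encode a whole data set. The noise in (a) is smaller than $n_j^{-1/2}$ by an arbitrary power of $d\log N$.

Scores, sensitivity matrices, sandwich components and higher derivatives are all averages. Hence, up to this noise, the class with $q=d^4$ contains COLA, meta-analysis of local fits and surrogate likelihood methods for large $d$, when each local equation is solved by at most $d$ Newton steps over an $\ell_1$-bounded set.

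## 3 Implementation

The algorithm has an order $\ell\ge2$ and a pilot size $n_0$. Put

$$
\Lambda=\min(d,\log N/\log d),\qquad M=\lfloor N^{1/(8d)}\rfloor,\qquad t_*=\lceil\log(32\Lambda)/\log\ell\rceil .
$$

Divide $[-1,1]^d$ into $M^d$ congruent cubes, called cells. A pooled average is obtained by weighting the site answers by $n_j/N$.

**Round 1.** Draw $n_0$ patients uniformly with replacement from the pooled sample, choosing site $j$ with probability $n_j/N$ for each draw.

**Round 2.** If $M\ge d^4$, obtain the pooled proportions of treated and control patients in the cell of each pilot patient. Regress their log ratio on the pilot patient's $Z$ by least squares to get a starting value. If $M<d^4$, start from the logistic fit to the pilot sample.

**Rounds $3,\dots,t_*+2$.** Given the current value $\bar\gamma$, obtain the coefficients of the Taylor polynomial $\tilde\Psi$ of $\Psi$ of degree $\ell-1$ at $\bar\gamma$. Update to

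$$
\gamma^+\in\mathop{\rm argmin}_{|\gamma-\bar\gamma|_1\le1/2}\big\{|\tilde\Psi(\gamma)|_\infty+|\gamma-\bar\gamma|_1^\ell\big\}. \tag{2}
$$

In the last round, also obtain the Taylor polynomials of the same degree for the four functions $W_{ar}$, rescaling the requests by $1+e^{|\bar\gamma|_1}$. Evaluate them at the final value $\hat\gamma$ to form $\hat\Delta$.

Round 2 is the empirical logit method of Berkson (1944). It amounts to using (1) with $h$ the indicator of a small cell. Step (2) is a regularized higher-order step in the spirit of Birgin et al. (2017).

## 4 Large-sample properties

All limits are taken as $N\to\infty$, and $d$ may depend on $N$.

**Theorem 1.** *Fix $\ell\ge2$, and let $n_0\ge d^8$ with $\log n_0=o(\log N)$. The algorithm of Section 3 has budget $\max(2n_0,4p^\ell)$ and uses $2+\lceil\log(32\Lambda)/\log\ell\rceil$ rounds. Uniformly over $K$ and all laws satisfying Assumptions 1 and 2, with probability at least $1-400p^2/n_0-o(1)$,*

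$$
|\hat\gamma-\hat\gamma^{\rm ora}|_1+|\hat\Delta-\hat\Delta^{\rm ora}|\le \frac{C}{\sqrt N\log N},
$$

*where $C$ is an absolute constant.*

For fixed $d$, the choice $\ell=32d$ gives three rounds. The choice $\ell=2$ uses only first derivatives of the estimating functions and gives at most $\lceil\log_2d\rceil+7$ rounds. In either case, any prescribed success probability below one is reached with a budget that does not depend on $N$.

The next theorem is the main result.

**Theorem 2.** *Fix an integer $m\ge2$. There is a constant $C_*=C_*(m,b)$ with the following property. Suppose that*

$$
\theta:=C_*(8m+11)^{2R}\Lambda^{-1/2}\le1/4 .
$$

*Then for every $R$-round procedure with budget $d^m$, there is a law with $K=2$, satisfying Assumptions 1 and 2, under which*

$$
\mathrm{pr}\big(|\hat\Delta-\Delta|\ge N^{-\theta}\big)\ge1-o(1).
$$

*The term $o(1)$ is uniform in $d$, $R$ and the procedure. Under this law, both $\mathrm{pr}(S=1\mid X,A,Y)$ and $\mathrm{pr}(A=1\mid X)$ equal $1/2+o(1)$ uniformly.*

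If $d\to\infty$, however slowly, and $d=N^{o(1)}$, then $\theta\to0$ for every fixed $R$. The worst-case error of any procedure with a fixed number of rounds is then at least $N^{-o(1)}$, whereas the oracle's error is at most $N^{-1/2+o(1)}$.

**Corollary 1.** *Fix $m\ge9$, and let $d\to\infty$ with $d=N^{o(1)}$. Let $R^*$ be the least number of rounds in which a procedure with budget $d^m$ achieves $|\hat\Delta-\hat\Delta^{\rm ora}|\le N^{-1/2}$ with probability at least $0.9$, for all $K$ and all laws satisfying Assumptions 1 and 2. Then*

$$
\frac{\{1-o(1)\}\log\Lambda}{4\log(8m+11)}\le R^*\le\frac{\{1+o(1)\}\log\Lambda}{\log(m-1)} .
$$

*The same bounds hold if the requirement is $|\hat\Delta-\Delta|\le N^{-1/3}$.*

*Proof.* Apply Theorem 1 with $\ell=m-1$ and $n_0=d^8$, and apply Theorem 2. Appendix A shows that $|\hat\Delta^{\rm ora}-\Delta|\le N^{-1/2+o(1)}$ with probability tending to one, which links the two requirements. ∎

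Thus $R^*$ has order $\log d$ when $d\le\log N$, and order $\log\log N$ when $\log N\le d\le e^{\sqrt{\log N}}$.

Theorem 2 has two further consequences. First, estimating the logistic coefficient $\gamma_0$ to $\ell_1$ accuracy $N^{-1/3}$ obeys the same lower bound, since one more round would then estimate $\Delta$ to that order. Second, suppose a procedure fixes its functions at the start of each round and uses only their pooled averages. Its output distribution does not depend on the allocation, so the lower bound applies to it even when the sites are identically distributed.

The proof of Theorem 2 rests on one observation. To evaluate (1) at $\gamma$ without revisiting a site, a procedure must already hold that site's treated average of some $h$ and its control average of $he^{Z^T\gamma}$. Proposition 1 in Appendix B shows that no list of polynomially many functions spans such a pair accurately for most $\gamma$ in a small cube, unless $h$ is so concentrated that its average is lost in noise. This holds even though $h$ may be chosen after $\gamma$. Each visit can therefore raise the current error only to a power of order $m$.

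## 5 Discussion

Under a correct pooled propensity model, the number of rounds is governed by the number of covariates until that number reaches about $\log N$. Beyond that point, Newton-type iteration has the optimal order. The one-round guarantee of COLA depends essentially on identically distributed sites: once $d$ grows, a vanishing dependence of site membership on the record can defeat every fixed number of rounds.

The results have three limitations. Theorem 2 covers the procedures of Section 2.2, and we have not proved it for arbitrary bit strings computed from exact local data. The leading constants in Corollary 1 differ by a factor that tends to four as $m$ grows. Finally, the algorithm makes no privacy claim and its constants are not tuned. It uses pilot covariates when $M\ge d^4$ and complete pilot records otherwise.

## Appendix A. Proof of Theorem 1

In this appendix, $c$ and $C$ denote positive absolute constants. Round 2 makes $2n_0$ requests per site, and each later round makes at most $2p^\ell+8p^{\ell-1}\le4p^\ell$.

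*The oracle.* Since $d=N^{o(1)}$, Hoeffding's inequality shows that the following hold with probability $1-o(1)$:

- $\mathbb P_NZZ^T\succeq I/20$;
- the coordinates of $\Psi(\gamma_0)$, the four values $W_{ar}(\gamma_0)$, and all treated and control cell proportions are within $CN^{-1/2}\log N$ of their means.

The noise in a pooled average has standard deviation $\rho N^{-1/2}$. With probability $1-o(1)$, all such noise terms are therefore at most $\nu=\rho N^{-1/2}\log N$ in modulus. We work on these events.

On $|\gamma|_1\le3$ we have $-\partial\Psi/\partial\gamma^T\succeq cI$. Concavity of the log likelihood shows that $\hat\gamma^{\rm ora}$ exists, and that

$$
|\gamma-\hat\gamma^{\rm ora}|_1\le Cd\,|\Psi(\gamma)|_\infty\qquad(|\gamma|_1\le3). \tag{3}
$$

In particular, $|\hat\gamma^{\rm ora}-\gamma_0|_1\le N^{-1/2+o(1)}$. On the same set each $W_{ar}$ is $C$-Lipschitz for $|\cdot|_1$. Also $EW_{a0}(\gamma_0)=1$ and $EW_{a1}(\gamma_0)=\mu_a$. Hence the oracle's denominators tend to one, and $|\hat\Delta^{\rm ora}-\Delta|\le N^{-1/2+o(1)}$.

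*One update.* The function expit has modulus at most one on the strip $|\mathrm{Im}\,z|\le\pi/2$. Cauchy's estimate gives $|\mathrm{expit}^{(i)}|/i!\le1$ on the real line. Therefore

$$
|\tilde\Psi(\gamma)-\Psi(\gamma)|_\infty\le|\gamma-\bar\gamma|_1^\ell+2\nu\qquad(|\gamma-\bar\gamma|_1\le1/2).
$$

Suppose $\delta=|\bar\gamma-\hat\gamma^{\rm ora}|_1\le1/2$. The objective in (2) is at most $2\delta^\ell+2\nu$ at $\hat\gamma^{\rm ora}$, so

$$
|\gamma^+-\bar\gamma|_1^\ell\le2\delta^\ell+2\nu,\qquad|\Psi(\gamma^+)|_\infty\le2\delta^\ell+4\nu. \tag{4}
$$

By (3), $|\gamma^+-\hat\gamma^{\rm ora}|_1\le c_0d\max(\delta^\ell,\nu)$ for an absolute constant $c_0\ge2$. Let $\varepsilon_t$ be $c_0d$ times the $\ell_1$ distance to $\hat\gamma^{\rm ora}$ after $t$ updates. Whenever $\varepsilon_t\le1$,

$$
\varepsilon_{t+1}\le\max(\varepsilon_t^\ell,\;c_0^2d^2\nu),\qquad\text{where } d^2\nu\le1/(\sqrt N\log N). \tag{5}
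$$

*The starting value.* The pilot indices are independent of the data and are distinct with probability $1-o(1)$. We may thus treat the pilot as a random sample from the pooled law. By Chebyshev's inequality in the Frobenius norm, its second-moment matrix is at least $I/20$, except with probability $400p^2/n_0$.

Suppose $M\ge d^4$, which forces $M\to\infty$. There are at most $N^{1/8}$ cells. Except with probability $n_0N^{-1/8}$, every pilot cell therefore has mass at least $N^{-1/4}$. Within a cell, $Z^T\gamma_0$ varies by at most $2/M$. Each log ratio in Round 2 is consequently within $2/M+CN^{-1/4}\log N\le3/M$ of the pilot patient's $Z^T\gamma_0$. The least squares estimate has Euclidean error at most $C/M$, so

$$
\varepsilon_0\le Cd^{3/2}/M+N^{-1/2+o(1)}\le M^{-1/2}\le\min\{N^{-1/(32d)},d^{-1}\}.
$$

Suppose instead $M<d^4$, which forces $d\to\infty$ and $d^{-1}\le N^{-1/(32d)}$. With probability $1-o(1)$, the pilot score at $\gamma_0$ has maximum norm at most $d^{-4}\log d$. Applying (3) to the pilot gives $\varepsilon_0\le Cd^{-2}\log d+N^{-1/2+o(1)}\le d^{-1}$.

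*Conclusion.* In both cases $\varepsilon_0\le N^{-1/(32\Lambda)}$. Since $\ell^{t_*}\ge32\Lambda$, (5) bounds both $\varepsilon_{t_*-1}^\ell$ and $\varepsilon_{t_*}$ by $C/(\sqrt N\log N)$. By (4), the Taylor remainders and the noise in the four polynomials for $W_{ar}$, evaluated at $\hat\gamma$, obey a bound of the same order. The Lipschitz property of $W_{ar}$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

### B.1 Constants, covariates and a norm

From now on, $C$ depends only on $m$ and $b$, and $N$ is large. Put

$$
k=4m+5,\quad s=\lfloor\sqrt d\rfloor,\quad J=\lfloor\sqrt\Lambda\rfloor,\quad L=\lceil N^{2/J}\rceil,\quad Q=d^{m+1}.
$$

Then

$$
Js\le d,\qquad d^J\le L^{1/2},\qquad e^{2\sqrt{\log N}}\le L\le N^{3/J}. \tag{6}
$$

If $C_*$ is large, the condition $\theta\le1/4$ forces $d$ and $J$ to exceed any prescribed constant. We may therefore assume that:

- $\binom sk>2^kQ^2$;
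- $2R<d$, so that fewer than $Q$ requests are made in all;
- each of the finitely many powers $L^C$ used below is at most $N^{1/10}$.

Call a polynomial *normalized* if it has the form $\sum_{|G|=k}a_G\prod_{j\in G}v_j$, where $G\subset\{1,\dots,s\}$ and $\max_G|a_G|=1$.

**Lemma 1.** *There is a set $\mathcal V$ of $L$ nonzero points of $[-1,1]^s$ with two properties.*

*(a) Every normalized polynomial has modulus at least $L^{-4k}$ at all but at most $d^k$ points of $\mathcal V$.*

*(b) The first and second moments of the uniform law on $\mathcal V$ are within $L^{-1/3}$ of those of the uniform law on $[-1,1]^s$.*

*Proof.* Draw the points independently and uniformly. Property (b) has probability $1-o(1)$ by Hoeffding's inequality.

Let $P$ be normalized, say with coefficient $\pm1$ on $v_1\cdots v_k$. Put $P_i=\partial_1\cdots\partial_iP$, so that $P_0=P$ and $|P_k|=1$. The polynomial $P_{i-1}$ is affine in $v_i$ with slope $P_i$. Hence $\mathrm{pr}(|P_{i-1}|<t|P_i|)\le t$, and

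$$
\mathrm{pr}(|P|<L^{-3k})\le kL^{-3}\le L^{-2}.
$$

The probability that $|P|<L^{-3k}$ at $d^k$ or more of the $L$ points is thus at most $L^{-d^k}$.

At most $L^{5ks^k}$ normalized polynomials have all their coefficients in $L^{-4k}\mathbb Z$. Since $d^k\ge6ks^k$, a union bound covers all of them. Every normalized polynomial is uniformly within $s^kL^{-4k}\le L^{-3k}/2$ of one of these, which proves (a). ∎

Let $U$ be the uniform law on $\mathcal V^J\subset[-1,1]^{Js}$. Its coordinates form $J$ blocks. For a function $h$ on $\mathcal V^J$ and a set of blocks $\mathcal I\subset\{1,\dots,J\}$, define a marginal and a Hilbert norm by

$$
h^{\mathcal I}(v)=\int h(x)\,1(x_{\mathcal I}=v)\,dU(x)\quad(v\in\mathcal V^{\mathcal I}),\qquad
\|h\|^2=\sum_{\mathcal I}|h^{\mathcal I}|^2 .
$$

Clearly $|\int h\,dU|\le\|h\|\le2^{J/2}\sup|h|$.

Suppose coordinate $j$ lies in block $l$. If $l\in\mathcal I$, then $|(x_jh)^{\mathcal I}|\le|h^{\mathcal I}|$. Otherwise, the Cauchy–Schwarz inequality gives $|(x_jh)^{\mathcal I}|\le\sqrt L\,|h^{\mathcal I\cup\{l\}}|$.

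Write $T_\gamma(x)=e^{\gamma^Tx}$ and $\Omega=\{\gamma\in\mathbb R^{Js}:|\gamma|_1\le1/(2L)\}$. It follows that, for $\gamma,\gamma'\in\Omega$,

$$
\|x_jh\|\le L\|h\|,\qquad\|T_\gamma h\|\le2\|h\|,\qquad\|(T_{\gamma'}-T_\gamma)h\|\le2L|\gamma'-\gamma|_1\|h\|. \tag{7}
$$

### B.2 A short list of functions cannot anticipate the propensity odds

**Lemma 2.** *Let $F$ be a polynomial map of degree at most $D$ into any normed space. Let $\gamma$ be uniform on an axis-parallel cube of side $2\delta$. For every coordinate $j$ and every $\Gamma>0$,*

$$
\mathrm{pr}\{\|\partial_jF(\gamma)\|>\Gamma\|F(\gamma)\|\}\le(D+1)^4/(\Gamma\delta).
$$

*Proof.* Fix the other coordinates. The values of $F$ on the resulting line span a space of dimension at most $D+1$. In an Auerbach basis of that space, the coordinates $F_i$ satisfy $\max_i|F_i|\le\|F\|$ and $\|F'\|\le\sum_i|F_i'|$.

The event in question thus implies $|F_i'|>\Gamma|F_i|/(D+1)$ for some $i$. This requires $\gamma_j$ to lie within $D(D+1)/\Gamma$ of a complex root of $F_i$. There are at most $D(D+1)$ such roots in all. ∎

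Consider a list of at most $Q$ pairs $(g_i,h_i)$ of functions on $\mathcal V^J$, each function bounded by 2. Write $g_\lambda=\sum_i\lambda_ig_i$ and $h_\lambda=\sum_i\lambda_ih_i$. Say that the list is *$B$-separated at $\gamma$* if

$$
\|h_\lambda\|\le B\big(\|g_\lambda+T_\gamma h_\lambda\|+|\lambda|/N\big)\quad\text{for all }\lambda. \tag{8}
$$

**Proposition 1.** *There is a constant $C_2=C_2(m)$ with the following property. If $\gamma$ is uniform on an axis-parallel cube of side $2\delta$ contained in $\Omega$, then any fixed list is $L^{C_2}\delta^{-2k}$-separated at $\gamma$ with probability at least $1-1/L$.*

The dimension count in Step 3 below is a quantitative relative of the closure arguments for holonomic functions (Lipshitz, 1989; Zeilberger, 1990).

*Proof. Step 1: reduction to polynomial families.* Let $T^\circ_\gamma$ be the Taylor polynomial of $T_\gamma$ at $\gamma=0$ of degree $n=\lceil4\log_2N\rceil+2k$. On $\Omega$, the difference $T-T^\circ$ and its $\gamma$-derivatives of order at most $2k$ are bounded by $N^{-4}$. Also $\sup|h_\lambda|\le2\sqrt Q|\lambda|$. Hence, for every multi-index $\alpha$ of order at most $2k$,

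$$
\|\{\partial^\alpha(T-T^\circ)\}h_\lambda\|\le|\lambda|/N. \tag{9}
$$

Define a Hilbert norm on coefficient vectors by

$$
\|\lambda\|_\gamma^2=\|g_\lambda+T_\gamma^\circ h_\lambda\|^2+|\lambda|^2/N^2 .
$$

Its Gram matrix is positive definite and polynomial in $\gamma$. The determinantal form of the Gram–Schmidt process gives an orthogonal basis whose members are polynomials in $\gamma$ of degree at most $2nQ$.

It suffices to show that, with probability at least $1-1/(QL)$, a given member $\lambda(\gamma)$ of this basis satisfies

$$
\|h_{\lambda(\gamma)}\|\le L^C\delta^{-2k}\|\lambda(\gamma)\|_\gamma. \tag{10}
$$

Indeed, orthogonality then extends (10) to all $\lambda$ at the cost of a factor $\sqrt Q$, and (9) gives (8).

Fix one member. Regard $g=g_{\lambda(\gamma)}$, $h=h_{\lambda(\gamma)}$ and $f=g+T_\gamma h$ as functions of $\gamma$.

*Step 2: derivatives at a typical point.* For a set $\alpha$ of coordinates, write $\partial^\alpha=\prod_{j\in\alpha}\partial/\partial\gamma_j$. Form the matrix whose columns are $\partial^\alpha\lambda(\gamma)$, $|\alpha|\le k$. Let $r\le Q$ be its largest rank over all $\gamma$. Let $\Theta(\gamma)$ be the vector of its $r\times r$ minors, equipped with the maximum norm. Put

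$$
F(\gamma)=\big(g+T^\circ_\gamma h,\ \lambda(\gamma)/N\big),
$$

so that $\|F(\gamma)\|=\|\lambda(\gamma)\|_\gamma$.

Both $\Theta$ and $F$ have degree at most $L^C$. Apply Lemma 2, in every coordinate, to these two maps and to their partial derivatives of order less than $2k$. This gives at most $4d^{2k}$ events. Take $\Gamma=L^C/\delta\ge L$ with $C$ large. With probability at least $1-1/(QL)$, we then have $\Theta(\gamma)\ne0$, and every derivative of order $i\le2k$ of either map has norm at most $\Gamma^i$ times the norm of that map.

Fix such a point, and multiply the family by a constant so that $\|F(\gamma)\|=1$ there. By (9) and Leibniz's rule, each derivative of $f$ of order $i\le2k$ has norm at most $C\Gamma^i$ at this point.

Choose a minor of largest modulus at the point, and let $\mathcal B$ index its columns. In a neighborhood of the point, these columns span all the others. Cramer's rule gives

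$$
\partial^\alpha\lambda=\sum_{\beta\in\mathcal B}c_{\alpha\beta}(\gamma)\,\partial^\beta\lambda\qquad(|\alpha|\le k). \tag{11}
$$

Each $c_{\alpha\beta}$ is zero or, up to sign, a minor divided by the chosen minor. By the quotient rule, its derivatives of order $i\le k$ are at most $C\Gamma^i$ in modulus at the point. By linearity, (11) also holds with $g$ or $h$ in place of $\lambda$.

*Step 3: polynomial multiples of $h$ lie near a small subspace.* Let $\nabla_j=\partial_j+x_j$. These operators commute with one another and with the $\partial_j$, and $\partial^\alpha(Th)=T\nabla^\alpha h$. Applying (11) to $g=f-Th$ gives

$$
\nabla^\alpha h=\sum_{\beta\in\mathcal B}c_{\alpha\beta}\nabla^\beta h+e_\alpha,\qquad
e_\alpha=T^{-1}\Big(\partial^\alpha f-\sum_{\beta\in\mathcal B}c_{\alpha\beta}\partial^\beta f\Big). \tag{12}
$$

By (7) and Step 2, the derivatives of $e_\alpha$ of order at most $k$ have norm at most $CQ\Gamma^{2k}$ at the point.

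At the fixed point, define

$$
\mathcal F=\mathrm{span}\{\nabla^{\beta_1}\partial^{\beta'}h:\ \beta_1\subset\beta,\ \ \beta,\beta'\in\mathcal B\},\qquad\dim\mathcal F\le2^kQ^2 .
$$

For $\beta\in\mathcal B$ and $|\alpha'|\le k$, apply $\nabla^\beta$ to the relation (11) for $h$. This gives

$$
\nabla^\beta\partial^{\alpha'}h=\sum_{\beta'\in\mathcal B}\ \sum_{\beta_1\subset\beta}(\partial^{\beta\setminus\beta_1}c_{\alpha'\beta'})\,\nabla^{\beta_1}\partial^{\beta'}h\ \in\ \mathcal F. \tag{13}
$$

Now let $|G|=k$ and $x_G=\prod_{j\in G}x_j$. Since $x_j=\nabla_j-\partial_j$,

$$
x_Gh=\sum_{\alpha\subset G}(-1)^{|G\setminus\alpha|}\,\partial^{G\setminus\alpha}\nabla^\alpha h .
$$

Substitute (12) and expand by Leibniz's rule. Every term not involving $e_\alpha$ is a scalar multiple of a vector in (13). Thus $x_Gh$ lies within $CQ\Gamma^{2k}$ of $\mathcal F$.

Each block contains $\binom sk>\dim\mathcal F$ sets $G$. The projections of the corresponding vectors $x_Gh$ onto $\mathcal F$ are therefore linearly dependent. So for each block $l$ there is a normalized polynomial $P_l$ in that block's coordinates with

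$$
\|P_lh\|\le Cs^kQ\Gamma^{2k}=:H. \tag{14}
$$

*Step 4: $h$ must concentrate in every block.* Let $l\notin\mathcal I$, and put $\omega_v=|h^{\mathcal I\cup\{l\}}(\cdot,v)|$ for $v\in\mathcal V$. Then

$$
|h^{\mathcal I}|\le\sum_v\omega_v,\qquad\sum_v\omega_v^2=|h^{\mathcal I\cup\{l\}}|^2,\qquad\sum_vP_l(v)^2\omega_v^2\le H^2,
$$

where the last bound follows from (14). Split the first sum according to Lemma 1(a), and apply the Cauchy–Schwarz inequality to each part. This yields

$$
|h^{\mathcal I}|\le d^{k/2}|h^{\mathcal I\cup\{l\}}|+L^{4k+1/2}H .
$$

The normalization in Step 2 gives $|\lambda|\le N$. For the set of all blocks, therefore, $|h^{\{1,\dots,J\}}|\le L^{-J/2}\sup|h|\le2\sqrt Q$. Iterating at most $J$ times gives

$$
\|h\|\le2^{J/2}d^{kJ/2}\big(2\sqrt Q+JL^{4k+1/2}H\big).
$$

By (6), the right side is at most $L^C\delta^{-2k}$. This proves (10). ∎

### B.3 A prior on correctly specified laws

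Choose $C_0$ large depending on $m$ and $b$, and then $C_1$ large depending on $m$, $C_0$ and $C_2$. Set

$$
\tau=L^{-C_0},\qquad\delta_1=L^{-C_1},\qquad\delta_{t+1}=\delta_t^{2k+1},\qquad B_t=L^{C_2}\delta_t^{-2k}.
$$

If $C_*\ge6C_1$, then (6) gives $\delta_{2R+1}\ge N^{-\theta}\ge N^{-1/4}$.

Let $V_1,\dots,V_{2R}$ be independent and uniform on $[-1,1]^{Js}$, and put $\gamma^{(t)}=\sum_{i\le t}\delta_iV_i\in\Omega$. The true coefficient is $\gamma=\gamma^{(2R)}$. The intercept and the remaining coefficients are zero.

Let $\xi_1,\xi_2,\zeta_1,\zeta_2,u$ be independent copies of the random function $x\mapsto\sum_{\mathcal I}\epsilon_{\mathcal I,x_{\mathcal I}}$, where the $\epsilon_{\mathcal I,v}$ are independent standard normal variables. The integral of a function $h$ against any of these fields, with respect to $U$, has law $N(0,\|h\|^2)$. Let $\mathcal E$ be the event that all five fields are bounded by $L$. Each field value has variance $2^J$, so a union bound gives $\mathrm{pr}(\mathcal E)=1-o(1)$.

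Each of the two sites has probability $1/2$. The law $P_j$ of a record at site $j$ has two parts.

In the first part, the last $d-Js$ covariates are independent fair signs. The density of the other covariates with respect to $U$, jointly with $(A,Y)=(a,y)$, is

$$
\tfrac18(1+\tau\xi_j)\quad(a=0),\qquad
\tfrac18\big\{T_\gamma(1+\tau\xi_j)+(-1)^j\tau u+(2y-1)\tau\zeta_j\big\}\quad(a=1).
$$

The second part carries the remaining mass. It has $X=0$, with $A$ and $Y$ independent fair coins.

Let $P^0$ be the law obtained when $\tau=0$ and $\gamma=0$. On $\mathcal E$, each $P_j$ is a probability law, and

$$
|dP_j/dP^0-1|\le\pi:=5L\tau=o(1). \tag{15}
$$

The field $u$ cancels in the pooled law $(P_1+P_2)/2$, so the pooled propensity odds are exactly $T_\gamma$. By Lemma 1(b) and (6), the second-moment matrix of $Z$ under $U$ and the fair signs is at least $I/4$. Hence $E(ZZ^T)\succeq(1-\pi)I/8\succeq I/10$, and Assumption 2 holds.

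Assumption 1 holds if we draw the potential outcomes from the pooled outcome regressions, independently of $A$ given $X$, and then draw $S$ given $O$. The last assertion of the theorem follows from (15).

The pooled control regression is $1/2$. On the first part, the pooled treated regression and covariate density are, respectively,

$$
\frac12+\frac{\tau(\zeta_1+\zeta_2)}{2T_\gamma(2+\tau\xi_1+\tau\xi_2)},\qquad
\frac{(1+T_\gamma)(2+\tau\xi_1+\tau\xi_2)}8 .
$$

Consequently,

$$
\Delta=\frac\tau{16}\int(1+T_{-\gamma})(\zeta_1+\zeta_2)\,dU. \tag{16}
$$

Finally, consider a requested function $\phi$. Let $\phi^\circ$ be its mean under the second part. Let $\phi_{ay}(x)$ be its value on the first part, averaged over the fair signs. Define

$$
g=\tfrac12(\phi_{01}+\phi_{00})-\phi^\circ,\qquad h=\tfrac12(\phi_{11}+\phi_{10})-\phi^\circ,\qquad w=\tfrac12(\phi_{11}-\phi_{10}).
$$

These functions are bounded by 2, and

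$$
P_j\phi=\phi^\circ+\tfrac14\int\big\{(g+T_\gamma h)(1+\tau\xi_j)+(-1)^j\tau hu+\tau w\zeta_j\big\}\,dU. \tag{17}
$$

Outside $\mathcal E$, we take (16) and (17) as definitions.

### B.4 From patient records to Gaussian answers

On $\mathcal E$, (15) allows us to write $P_j=(1-\pi)P^0+\pi P_j'$, where $P_j'=P^0+(P_j-P^0)/\pi$ is a probability law. Generate the data by marking each patient independently with probability $\pi$. Unmarked patients are drawn from $P^0$, and the $n_j'$ marked patients at site $j$ are drawn from $P_j'$. Draw in advance the indices to be used for record requests.

The following variables are jointly independent of the prior: the site labels, the marks, the unmarked records, the drawn indices and the procedure's random numbers. With probability $1-o(1)$, no drawn index is marked, because $Q\pi\to0$. With probability $1-o(1)$, also $n_j'/(\pi n_j)\in[1/2,2]$, because $\pi N\to\infty$. Condition on values of these variables with both properties. The procedure is now deterministic, and its record requests carry no information about the prior.

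Define an *ideal run* by replacing the sum of $\phi$ over marked patients, in each requested average, by its mean $n_j'P_j'\phi$. Given the prior variables, the requests in the ideal run are independent of the marked records. Each replacement therefore changes an average by an amount whose mean square is at most $n_j'/n_j^2$.

Apply the chain rule for Kullback–Leibler divergence, conditionally on the marked records, and then average over them. The divergence of the ideal run from the real run is at most

$$
Q\max_j\frac{n_j'/n_j^2}{2\rho^2/n_j}\le\frac{Q\pi}{\rho^2}=o(1),
$$

provided $C_0$ is large. By Pinsker's inequality, it suffices to study the ideal run.

After a known affine transformation, each ideal answer is $P_j\phi$ plus independent normal noise. The noise has standard deviation

$$
\nu_j=\rho n_j^{-1/2}\,\pi n_j/n_j'\ge1/N .
$$

Using (17), we define this run for all values of the Gaussian fields, including those outside $\mathcal E$. By adding requests for the zero function, we may assume that each visit asks for exactly $d^m$ averages.

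For a fixed list of requests and a fixed $\gamma$, the vector $y$ of answers is Gaussian. Split a coefficient vector as $\lambda=(\lambda_1,\lambda_2)$ according to site. By (17), the variance of $\lambda^Ty$ is

$$
\sigma_\gamma(\lambda)^2=\frac{\tau^2}{16}\Big[\sum_{j=1}^2\big\{\|g_{\lambda_j}+T_\gamma h_{\lambda_j}\|^2+\|w_{\lambda_j}\|^2\big\}+\|h_{\lambda_1}-h_{\lambda_2}\|^2\Big]+\sum_{j=1}^2\nu_j^2|\lambda_j|^2. \tag{18}
$$

Adaptivity does not alter these Gaussian formulas, because a value of $y$ determines the requests. The joint density of the fields and the answers at that value is the same as if those requests had been fixed in advance. Hence the density of $y$, and the posterior of the fields given $(\gamma,y)$, are those of the realized list. In particular, the squared Mahalanobis norm of $y$ is the sum of its squared standardized one-step prediction errors, and so has expectation at most $Q$.

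### B.5 Each visit reveals only one more scale

Let $\Pi_t$ denote the answers from the first $t$ visits, where $t\le2R$. One site is idle during visit $t$, and the requests made to it so far are determined by $\Pi_{t-1}$. Let $\mathcal G_t$ be the event that, for these requests, both of the following hold:

(i) the list of pairs $(g_i,h_i)$ is $B_t$-separated at $\gamma^{(t)}$;

(ii) the list of pairs $(w_i,0)$, together with the pair $(1,1)$, is $B_t$-separated at $-\gamma^{(t)}$.

Let $\mathbb Q_t$ be the joint law of $V=(V_1,\dots,V_{2R})$ and the answers when the ideal run uses $\gamma^{(t)}$ in place of $\gamma$. Thus $\mathbb Q_{2R}$ is the law of interest. Let $a_t$ be the total variation distance between the laws of $(V,\Pi_t)$ under $\mathbb Q_t$ and under $\mathbb Q_{t+1}$. Then $a_0=0$.

Under $\mathbb Q_{t-1}$, the vector $V_t$ is independent of $(\gamma^{(t-1)},\Pi_{t-1})$. Proposition 1 gives $\mathbb Q_{t-1}(\mathcal G_t^c)\le2/L$, and so

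$$
\mathbb Q_t(\mathcal G_t^c)\le a_{t-1}+2/L. \tag{19}
$$

We now bound $a_t$ for $t<2R$. Fix a value of $(V,\Pi_t)$ in $\mathcal G_t$, and write $\sigma=\sigma_{\gamma^{(t)}}$. Property (i) and (18) bound $\|h_{\lambda_j}\|$ for the idle site. The term $\|h_{\lambda_1}-h_{\lambda_2}\|$ in (18) transfers this bound to the visited site, whatever was requested there. Hence

$$
\|h_{\lambda_1}\|+\|h_{\lambda_2}\|\le CB_t\tau^{-1}\sigma(\lambda)\quad\text{for all }\lambda .
$$

Replace $\gamma^{(t)}$ by $\gamma^{(t+1)}$. By (7), (17) and (18), the mean and the standard deviation of $\lambda^Ty$ each change by at most $\eta\,\sigma(\lambda)$, where

$$
\eta=CLd\,\delta_{t+1}B_t/\tau\le L^{C_0+C_2+3-C_1}.
$$

Choose coordinates in which the first Gaussian law is standard. The second law then has a mean of norm at most $\eta$, and its covariance has eigenvalues between $(1-\eta)^2$ and $(1+\eta)^2$. The logarithm of the ratio of the second density to the first is therefore at least $-C\eta(Q+|y|^2)$.

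Total variation distance is the expectation, under the first law, of the positive part of one minus this ratio. By the last sentence of Section B.4 and by (19),

$$
a_t\le\mathbb Q_t(\mathcal G_t^c)+C\eta Q\le a_{t-1}+3/L,
$$

provided $C_1$ is large. It follows that

$$
\mathbb Q_{2R}(\mathcal G_{2R}^c)\le6R/L=o(1). \tag{20}
$$

### B.6 The causal effect remains undetermined

Condition on $V$ and on all the answers, and suppose that $\mathcal G_{2R}$ holds. Site 1 is idle during the last visit. By (16) and Section B.4, the posterior of $\Delta$ is normal. Its variance is the minimum over $\lambda$ of the variance of $\Delta-\lambda^Ty$, computed for the realized list. Keeping only the contributions of $\zeta_1$ and of the noise at site 1 shows that this variance is at least

$$
\min_{\lambda_1}\Big\{\frac{\tau^2}{256}\|1+T_{-\gamma}-4w_{\lambda_1}\|^2+\frac{|\lambda_1|^2}{N^2}\Big\}.
$$

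Apply property (ii) with coefficients $(-4\lambda_1,1)$. Since the constant function 1 has norm at least one,

$$
1\le B_{2R}\Big\{\|1+T_{-\gamma}-4w_{\lambda_1}\|+\frac{4|\lambda_1|+1}N\Big\}.
$$

Also $B_{2R}\le1/\delta_{2R+1}\le N^{1/4}$. The posterior standard deviation of $\Delta$ is therefore at least $\tau/(CB_{2R})$.

The estimate $\hat\Delta$ is fixed by the conditioning. Thus the posterior probability that $|\hat\Delta-\Delta|<\delta_{2R+1}$ is at most

$$
C\delta_{2R+1}B_{2R}/\tau\le CL^{C_0+C_2-C_1}=o(1).
$$

Combine this with (20), the comparison in Section B.4 and $\mathrm{pr}(\mathcal E)=1-o(1)$. Under the prior conditioned on $\mathcal E$, the real procedure has error at least $\delta_{2R+1}\ge N^{-\theta}$ with probability $1-o(1)$. Some law in the support of this prior has at least the same error probability, and by Section B.3 it satisfies Assumptions 1 and 2. ∎

## References

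Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems* 28.

Arjevani, Y., Shamir, O. and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming* 178, 327–360.

Berkson, J. (1944). Application of the logistic function to bio-assay. *Journal of the American Statistical Association* 39, 357–365.

Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A. and Toint, P. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming* 163, 359–368.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *ACM Symposium on Theory of Computing*. arXiv:1911.04014.

Duan, R., Boland, M. R., Moore, J. H. and Chen, Y. (2019). ODAL: A one-shot distributed algorithm to perform logistic regressions on electronic health records data from multiple clinical sites. *Pacific Symposium on Biocomputing*, 30–41.

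Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20, 25–46.

Hu, M., Shi, X. and Song, P. X.-K. (2022). Collaborative causal inference with a distributed data-sharing management. arXiv:2204.00857.

Huggins, J., Adams, R. P. and Broderick, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Advances in Neural Information Processing Systems* 30.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* 114, 668–681.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45, 983–1006.

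Lipshitz, L. (1989). D-finite power series. *Journal of Algebra* 122, 353–373.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society, Series B* 82, 69–97.

Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Wu, Y., Jiang, X., Kim, J. and Ohno-Machado, L. (2012). Grid binary logistic regression (GLORE): Building shared models without sharing data. *Journal of the American Medical Informatics Association* 19, 758–764.

Xiong, R., Koenecke, A., Powell, M., Shen, Z., Vogelstein, J. T. and Athey, S. (2021). Federated causal inference in heterogeneous observational data. arXiv:2107.11732.

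Zeilberger, D. (1990). A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics* 32, 321–368.

Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.
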